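\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\Span}[1]{\mathrm{span}\{#1\}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE\bf A Finite Test for the Flatness of Analytic Two-Input Control-Affine Systems with Four States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a finite test which decides whether an analytic control-affine system with four states and two inputs is flat at generic points. No bound is assumed on the order of the flat output or on the dimension of the linearizing endogenous feedback. For a flat system, the least such dimension is either at most seven or equal to $|4\nu-3|$, where $\nu$ is a differential invariant of the system which has to be an integer. As a consequence, flatness is decidable for systems of this class whose vector fields are rational over $\mathbb{Q}$.
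\end{abstract}

\section{INTRODUCTION}
A control system $\dot\xi=f(\xi,u)$ with two inputs is flat \cite{FLMR} if its state and input are locally functions of two differentially independent outputs $\varphi(\xi,u,\dot u,\ldots)$ and their time derivatives. Equivalently, an endogenous dynamic feedback makes it static feedback linearizable. The least dimension $d$ of such a feedback is called the difference of the system.

The case $d=1$ is characterized in \cite{NR}. Gst\"ottner, Kolar and Sch\"oberl gave a finite test for $d\le2$ in \cite{GKS1}, and an integration-free version in \cite{GKS2}. Other criteria cover driftless systems \cite{MR} or special sequences of prolongations \cite{NRL,Lev}. When a test with a restriction on the feedback fails, the system may still be flat. A test for flatness itself needs a rule for when to stop.

Among control-affine systems, this problem first arises for four states and two inputs, since systems with one input, or with one input fewer than states, are understood \cite{CLM}. Pomet \cite{Pom} determined which four-state systems have a flat output depending only on the state and the input. Such outputs have difference at most four \cite{GKS3}. For the remaining systems, Avanessoff and Pomet \cite{AP} proved a lower bound on the order of a parameterization and left its existence open.

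In this contribution we settle the four-state case for analytic systems at generic points. Every flat system with $d>7$ has a specific form, and $d$ can be read off from the ratio of two coefficients. The numbers so obtained are unbounded, but they yield a stopping rule.

We start from two ideas in \cite{GKS1}: lowering $d$ by one prolongation at a time, and choosing the prolongation from the rulings of the velocity surface, which exist by \cite{Slu,Rou}. In dimension four, the choice of a prolongation leads to partial differential equations. The main work is to determine their solutions along an arbitrarily long sequence of prolongations. For this we use W\"unschmann's condition for third-order equations \cite{Nur}, a compactness argument in the spirit of \cite{Hit}, and valuations.

\section{NOTATION}
All data are analytic. We consider generic points only and shrink neighborhoods without comment. We work over $\mathbb{C}$ and return to real systems in Theorem~\ref{thm}. Letter subscripts such as in $F_q$ denote partial derivatives. For a distribution $\cD$, we write $\cD^{(1)}=\cD+[\cD,\cD]$, and $\overline{\cD}$ for its involutive closure. For a flat output $\varphi$, the multi-index $R=(r_1,r_2)$ records the highest derivatives needed to express $\xi$ and $u$, and $\varphi_{[R]}$ collects all derivatives up to these. For a system with $n$ states, $d$ is the minimum of $r_1+r_2-n$ over all flat outputs.

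\section{PRELIMINARIES}\label{se:pre}
Let $\mathrm{rank}\,\partial_uf=2$. The \emph{velocity surface} at $\xi$ is $\{f(\xi,u)\}$. A system is \emph{affine} if these surfaces are planes. We use three known facts.
\begin{itemize}
\item[F1] A one-fold prolongation of an input changes $d$ by at most one. If $0<d<\infty$, the prolongation of some input $\bar u^1=g(\xi,u)$ lowers $d$, and the curves $\bar u^1=\mathrm{const}$ on the velocity surface are straight lines. We call them a \emph{descending ruling}. The argument is recalled in Section~\ref{se:proofs}.
\item[F2] If an affine system has an involutive input distribution, the quotient by it has the same $d$, provided that it has two independent inputs \cite[Lemma 3]{GKS1}.
\item[F3] An accessible affine system with three states has $d\le1$ \cite{CLM,NR}.
\end{itemize}

From now on, $\Sigma$ denotes an affine system with four states and input distribution $\cD$ of rank two. If $\cD$ is involutive, $\Sigma$ is flat if and only if it is static feedback linearizable. If $\dim\overline{\cD}=3$, it is flat if and only if it is accessible, and then $d=1$. Both statements are verified in the proof of Lemma~\ref{lem:chain}. Otherwise Engel's theorem gives coordinates $(x,y,p,q)$ in which $\Sigma$ reads
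\begin{equation}\label{eq:engel}
\dot y=p\dot x+w,\qquad \dot p=q\dot x+v,
\end{equation}
with inputs $\dot x,\dot q$ and functions $w,v$ of the state. These coordinates are unique up to contact transformations of $(x,y,p)$. If $w_q=0$, the equations \eqref{eq:engel} form an affine system with state $(x,y,p)$, so $\Sigma$ is flat with $d\le2$.

Let $\cD$ be non-involutive and $b\in\cD$. The quotient $\Sigma/b$ is a two-input system with three states. Its velocity surfaces are ruled, and prolonging the parameter of the ruling gives back $\Sigma$. If these surfaces are smooth quadrics, we can prolong the parameter of the other ruling instead. This gives another four-state affine system, and we call the passage to it a \emph{switch}. A switch is reversible, preserves flatness, and changes $d$ by at most two.

\begin{lemma}\label{lem:chain}
If $\Sigma$ is flat with $d\ge3$, there is a sequence of switches $\Sigma_0,\Sigma_1,\ldots,\Sigma_j=\Sigma$ with $d(\Sigma_i)=2i+1$, where $\Sigma_0$ has $\dim\overline{\cD}=3$.
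\end{lemma}

We call \eqref{eq:engel} \emph{quadratic} if, in suitable coordinates,
\begin{equation}\label{eq:quad}
w=Aq+B,\qquad v=v_2q^2+v_1q+v_0,
\end{equation}
with coefficients independent of $q$ and $A\ne0$. Such coordinates are unique up to point transformations of $(x,y)$. A quadratic system is \emph{terminal} if
\[
\hat p=p-A/v_2
\]
is independent of $p$, the value $\infty$ included. It has \emph{index} $\nu\in\mathbb{C}$ if, in suitable coordinates,
\[
A_{pp}=0,\qquad A_p\ne0,\qquad v_2=\nu A_p .
\]
The index is an invariant. Indeed, the foliation $x=\mathrm{const}$ is singled out by $A$ (see the proof of Lemma~\ref{lem:types}), and $\hat p_p=1-1/\nu$ is unchanged by the transformations preserving it.

\begin{lemma}\label{lem:switch}
The switches of \eqref{eq:engel} are the following.

\emph{P-switch} (paraboloid). It exists if and only if $\Sigma$ is quadratic, and it is unique. The new system has $\dim\overline{\cD}=3$ if and only if $\Sigma$ is terminal. Otherwise it is quadratic with respect to $(x,y,\hat p)$, and
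\begin{equation}\label{eq:P}
\hat A=-A/\hat p_p,\qquad \hat v_2=v_2/\hat p_p .
\end{equation}

\emph{H-switches} (hyperboloid). For a function $F(x,y,p,q)$ put
\begin{gather*}
D=\partial_x+p\partial_y+q\partial_p+F\partial_q,\qquad \sigma=v-Dw,\\
K=\tfrac16DF_q-\tfrac19F_q^2-\tfrac12F_p .
\end{gather*}
The H-switches correspond to the solutions $F$, with $\sigma\ne0$, of
\begin{align}
D\sigma&=\tfrac13F_q\sigma,\tag{H1}\\
D^3w&=F_qD^2w+F_pDw+F_yw,\tag{H2}\\
DK&=\tfrac23F_qK-F_y.\tag{H3}
\end{align}
The new system is \eqref{eq:engel} with $v$ replaced by $v-2\sigma$.
\end{lemma}

In particular, terminal systems have $d\le3$, and a P-switch turns an index $\nu\ne0,1$ into $1-\nu$.

\section{FINITE ALGORITHMIC TEST}
Apply the first of the following cases that fits $\Sigma$.
\begin{enumerate}
\item If $\dim\overline{\cD}\le3$ or $w_q=0$, decide as in Section~\ref{se:pre}.
\item If $\Sigma$ is terminal, it is flat.
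\item If $\Sigma$ has an integer index $\nu$, apply the P-switch if $\nu<0$ and an H-switch if $\nu>1$, and start again. If the H-switch does not exist, $\Sigma$ is not flat.
\item Otherwise, $\Sigma$ is flat if and only if a terminal system is reached by one H-switch, or by the P-switch followed by one H-switch.
\end{enumerate}

\begin{theorem}\label{thm}
Let $\Sigma$ be an analytic affine system with four states and two inputs, considered near a generic point. The test terminates and correctly decides whether $\Sigma$ is flat. If $\Sigma$ is flat, then either $d\le7$, or $\Sigma$ has an integer index $\nu$ and
\[
d=|4\nu-3| .
\]
Whenever a successful run uses an H-switch, it is the only H-switch of the system at hand. The test is valid over $\mathbb{R}$ as well as over $\mathbb{C}$.
\end{theorem}

In case 3, the only candidate for $F$ is found by differentiation and linear algebra, see the proof of Lemma~\ref{lem:index}. In case 4 it can be found by differential elimination, since only a unique solution of (H1)--(H3) is of interest. As in \cite{GKS1}, the coordinate changes require straightening out distributions. The decision itself does not.

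\begin{corollary}\label{cor}
There is an algorithm which, given an affine system with four states, two inputs and coefficients in $\mathbb{Q}(\xi)$, decides whether it is flat at generic points.
\end{corollary}

\subsection{Necessity and sufficiency}
Sufficiency holds because switches preserve flatness. Necessity rests on four lemmas, proved in Section~\ref{se:proofs}.

\begin{lemma}\label{lem:types}
If a quadratic system has an H-switch, then after a point transformation one of the following holds, with $a,b,c,\lambda,\mu$ depending on $(x,y)$ only:
\begin{align*}
\text{(a)}\quad&A_{ppp}=0,\qquad v_2=A_p+c;\\
\text{(b)}\quad&A=ap^{-3/2}+(\lambda+\mu)p^{-1}+bp^{-1/2},\\
&v_2=\lambda p^{-2}+bp^{-3/2}.
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:index}
A system with an integer index $\nu$ has at most one H-switch. The result is quadratic with index $2-\nu$.
\end{lemma}

\begin{lemma}\label{lem:b}
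An H-switch of a system of type (b) gives a system of type (b), with $\lambda$ and $\mu$ interchanged. If $b=\mu=0$ and $a\ne0$, there is at most one H-switch.
\end{lemma}

\begin{lemma}\label{lem:heat}
An H-switch of a quadratic system with $A_p=v_2=0$ gives either a terminal system, or a non-quadratic system whose only switch is the reverse one.
\end{lemma}

\emph{Proof of Theorem~\ref{thm}.} In case 3 the index runs through
\begin{equation}\label{eq:run}
\cdots\xrightarrow{H}-2\xrightarrow{P}3\xrightarrow{H}-1\xrightarrow{P}2\xrightarrow{H}0,
\end{equation}
so the test terminates. Let $\Sigma$ be flat. If $d\le2$, it falls under case 1 by the proof of Lemma~\ref{lem:chain}. Otherwise take the sequence of that lemma. Since $d$ increases along it, no switch reverses the preceding one, $\Sigma_1$ is terminal, and no later system is terminal. Let $j\ge2$. Then $\Sigma_2$ arises by an H-switch, and Lemma~\ref{lem:types} applies to $\Sigma_1$.

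Suppose $\Sigma_1$ is of type (a). Being terminal means $cv_2+AA_{pp}=0$, which forces $A_{pp}=0$ and $cv_2=0$. If $A_p=0$, then $v_2=0$, and Lemma~\ref{lem:heat} gives $j=2$. Otherwise $\Sigma_1$ has index $0$ or $1$. Index $1$ would make $\Sigma_2$ terminal. So the index is $0$, and by Lemma~\ref{lem:index} the sequence is \eqref{eq:run} read from right to left. This gives $d=|4\nu-3|$.

Suppose $\Sigma_1$ is of type (b). With $r=p^{1/2}$,
\[
\hat p=-(ar+\mu r^2)/(\lambda+br).
\]
So a system of type (b) is terminal exactly when $a=\mu=0$, $b=\lambda=0$ or $\lambda=\mu=0$. Interchanging $x$ and $y$ interchanges the first two possibilities. As $\Sigma_2$ is not terminal, we may assume that it has $b=\mu=0$ and $a\lambda\ne0$. Its only H-switch leads back. Its P-switch has $\hat p=-ar/\lambda$, and \eqref{eq:P} gives
\[
\hat A=\alpha\hat p^{-2}+\beta\hat p^{-1},\qquad\alpha\beta\ne0 .
\]
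This coefficient has two singular directions, one of them a double pole. In type (a) there is only one singular direction, and in type (b) the orders are at most $3/2$. Hence $\Sigma_3$ has no H-switch and $j\le3$.

Thus every flat system with $d\ge5$ either lies on \eqref{eq:run}, or has no index, has $d\le7$ and is found in case 4. All the H-switches involved are unique. For a real system they are therefore invariant under conjugation, so they are real.\hfill$\blacksquare$

\emph{Proof of Corollary~\ref{cor}.} Consistency of finitely many algebraic partial differential equations and inequations is decidable, and unknowns can be eliminated from them \cite{Sei}. A consistent system has analytic solutions near every point outside a proper algebraic set \cite{Ritt}. The existence of coordinates in which $\Sigma$ has index $\nu$ is such a system. So we can decide whether an integer index exists, and compute it. Theorem~\ref{thm} then gives a bound $d_*$ on $d$.

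By F1, a flat system has a flat output depending on $\xi,u,\ldots,u^{(d_*)}$, with $r_1+r_2\le4+d_*$. For each such $R$, require that the $\dd\varphi_{[R]}$ are independent and that their span contains $\dd\xi$ and $\dd u$. This is again a system of the above kind. It decides flatness over $\mathbb{C}$, and by Theorem~\ref{thm} also at generic real points.\hfill$\blacksquare$

\section{EXAMPLES}
\subsection{Systems with an index}
The system
\[
\dot y=p\dot x+pq,\qquad \dot p=q\dot x+\nu q^2
\]
has index $\nu$. For $\nu\ne1$, the function $F=0$ defines an H-switch. Up to a scaling of $y$, all switches in \eqref{eq:run} stay in this family. Hence the system is flat if and only if $\nu\in\mathbb{Z}$, and then $d=|4\nu-3|$ unless $\nu=1$.

\subsection{A system with $d=7$ and no index}
Consider
\[
\dot y=p\dot x+(1-p)r,\qquad \dot p=p^2r\dot x+pr^2
\]
with inputs $\dot x,\dot r$. It is quadratic with $q=p^2r$. Its P-switch is of type (b) with $a=\lambda=\frac12$ and $b=\mu=0$. The H-switch $F=3q^2/(2p)$ then gives $v=0$. So the bound seven is attained by a system without an index.

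\subsection{A flat system which is not quadratic}
Take \eqref{eq:engel} with state $(x,y,p,t)$ and
\begin{gather*}
q=-4pt-6yt^2,\qquad w=yq-\tfrac23p^2,\\
v=\tfrac83t(p+3yt)^2 .
\end{gather*}
The H-switch $F=6pt^2+12yt^3$ gives $v=0$, so $d=5$. The solutions of $y'''=F$ are the cubics with a double root. This is the second alternative of Lemma~\ref{lem:heat}. That $yy''-\frac23y'^2$ preserves cubics is familiar from the theory of invariant subspaces \cite{GS}.

\section{CONCLUSIONS}
For analytic affine systems with four states and two inputs, flatness at generic points can be tested without prescribing the dimension of the feedback. The test also covers non-affine systems with three states and two inputs: by F1, such a system is flat only if it has a ruling, and prolonging the ruling gives a four-state affine system. Singular points and higher state dimensions are not covered.

\section{PROOFS}\label{se:proofs}
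\subsection*{Proof of Lemma \ref{lem:chain}}
We first recall the proof of F1. A prolongation raises $n$ by one and each $r_i$ by zero or one. Let $\varphi$ be a minimal flat output. If $\partial u/\partial\varphi_R$ had rank two, $\varphi_{[R-1]}$ would depend on $\xi$ only, and $d=0$. So the rank is one. The integrable codistribution $\Span{\dd\xi,\dd u}\cap\Span{\dd\varphi_{[R-1]}}$ is then spanned by $\dd\xi$ and one more differential $\dd\bar u^1$. Prolonging $\bar u^1$ leaves $R$ unchanged. Its level curves are lines because $\dot\xi$ is affine in $\varphi_R$.

If $\cD$ is involutive, the quotient has two states. It is linear if it has two independent inputs. If its velocity set is a curve, flatness forces this curve to be a line, by the argument just given, and an accessible system of this kind is linearizable. If $\overline{\cD}=\ker\dd\chi$ and $\Sigma$ is accessible, choose $b\in\cD$ annihilating $\dot\chi$. Then $\Sigma/b$ is linear in coordinates that include $\chi$ and $\dot\chi$, so $d=1$.

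Next, consider a flat affine system $\dot\xi=a+b_1u^1+b_2u^2$ with $n\ge4$ states and non-involutive $\cD$. We claim that the lines of a descending ruling are parallel, and use induction on $d$. If they are not, the prolonged system is
\[
\dot\xi=a+\beta(\xi,g)b_1+(b_2+gb_1)u^2
\]
with state $(\xi,g)$. Its input distribution is non-involutive, so its difference $d-1$ is positive. By induction, it has a descending ruling parallel to some vector field $b$. By F2, its quotient by $b$ has difference $d-2$. The quotient by $\partial_g$ is the original system, so we may take $b=b_2+gb_1+\gamma\partial_g$.

The quotient by $b$ is affine or has a second ruling. Its velocity surfaces are therefore planes or quadrics, and lie in affine three-spaces. So the smallest $b$-invariant distribution containing $\partial_t+a+\beta b_1$, $b$ and $\partial_g$ has rank at most five; here $t$ is time. It contains $b_1$ and $[b_1,b_2]$, so it equals $\Span{\partial_t+a,\partial_g}+\cD^{(1)}$. Its invariance for all $g$ makes $\cD^{(1)}$ involutive and invariant under $a$. This contradicts accessibility and proves the claim.

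Now let $n=4$. By the claim and F2, some $\Sigma/b$ has difference $d-1$. If it is not affine, it has a descending ruling different from the given one, and we obtain a switch lowering $d$ by two. Repeat this until $\Sigma/b$ is affine. At that point $[b,\cD^{(1)}]\subset\cD^{(1)}$ and $[b,a]\in\cD^{(1)}$, so $\dim\overline{\cD}=3$ or $w_q=0$. By Lemma~\ref{lem:switch}, every switch preserves the property $w_q=0$, which implies $d\le2$. Hence that alternative occurs only if no switch was made.\hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{lem:switch}}
The directions of the ruling of $\Sigma/b$ lie in a plane if and only if $[b,\cD^{(1)}]\subset\cD^{(1)}$. This holds for all $b$ if $\dim\overline{\cD}=3$, and for \eqref{eq:engel} only in the direction $\partial_q$. These $b$ can only give paraboloids, and all others can only give hyperboloids.

Let $b=\partial_q$ and $\eta=\dot y-p\dot x$. The lines are $\eta=w$, $\dot p=q\dot x+v$. On a paraboloid, both $\eta$ and $q$ are projective parameters of the ruling, so $w$ is a M\"obius function of $q$. Its pole defines a Legendrian line field, which a contact transformation turns into $\partial_p$. Then $w=Aq+B$. On a line of a second ruling, $\dot x$ and $\dot p$ are affine in $q$, so this ruling exists exactly when $v$ is quadratic. In that case
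\[
\dot p=\frac{(\dot y-p\dot x)(\dot y-\hat p\dot x)}{A\,(p-\hat p)}+\text{terms affine in }\dot x,\dot y .
\]
The second ruling is parallel to $\ker(\dd y-\hat p\,\dd x)$, which is integrable if and only if $\hat p_p=0$. Otherwise, using $\hat p$ as a coordinate gives \eqref{eq:P}.

Let $b=D$. The quotient is the space of solutions of $y'''=F$. Its tangent vectors are the \emph{Jacobi fields}, the solutions of $J'''=F_qJ''+F_pJ'+F_yJ$. The ruling consists of the lines $J(x)=w$, $J'(x)=v$, indexed by $x$. Their directions form a conic if and only if W\"unschmann's condition (H3) holds \cite{Nur}. Then the Jacobi fields are $\chi(x)$ times the quadratic polynomials in a \emph{projective parameter} $\vartheta(x)$.

Each line of a hyperboloid lies in a tangent plane of the asymptotic cone. So the center $J_0$ satisfies $J_0(x)=w$, which is (H2). On the line with index $x$, the discriminant of $(J-J_0)/\chi$ is $(\sigma/\chi\vartheta')^2$. It must be a nonzero constant. This is (H1), because $(\chi\vartheta')^3$ is a Wronskian. The other ruling is obtained by changing the sign of $\sigma$.\hfill$\blacksquare$

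\subsection*{Three auxiliary lemmas}
Let $F$ define an H-switch of \eqref{eq:quad}. Let $\Bbbk$ be the algebraic closure of the field of meromorphic germs in $(x,y,p)$, and $L$ the algebraic closure of $\Bbbk(q)$. Put
\[
z=\sigma/A,\quad z_i=\partial_q^iz,\quad X=\partial_x+p\partial_y .
\]
Then $F=F_0-z$, where $F_0=(v-Xw-qw_p)/A$ is quadratic in $q$. Let $D_0=D+z\partial_q$. We write $\langle\cdots\rangle$ for a linear combination with coefficients in $\Bbbk[q]$. Equation (H1), its $q$-derivative, and the definition of $K$ give
\begin{align}
D_0z&=\tfrac23zz_1+\kappa z,\label{eq:z1}\\
D_0z_1&=\tfrac23(z_1^2+zz_2)-z_p+\langle z,z_1\rangle,\label{eq:z2}\\
K&=\tfrac23z_p+\tfrac1{18}zz_2-\tfrac29z_1^2+\langle1,z,z_1\rangle,\label{eq:z3}
\end{align}
where $\kappa=\frac13F_{0q}-D_0A/A$ is affine in $q$. Using (H1), equation (H2) becomes $2K\sigma=D^2v-F_qDv-F_pv-F_yw$, that is,
\begin{equation}\label{eq:z4}
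2AKz=wz_y+vz_p+2v_2z^2+\langle1,z,z_1,zz_1\rangle .
\end{equation}

Give $z,z_1,z_2,K$ the weights $0,1,2,2$, and let $\equiv$ denote equality up to elements of lower weight in $L[z^{\pm1},z_1,z_2,K]$. By \eqref{eq:z3} and \eqref{eq:z4}, $z_p$ and $z_y$ lie in this ring and have weight at most two. We claim
\begin{equation}\label{eq:model}
\begin{aligned}
Dz&\equiv-\tfrac13zz_1,&Dz_1&\equiv\tfrac13z_1^2-\tfrac14zz_2-\tfrac32K,\\
zK_q&\equiv4z_1K,&DK&\equiv-\tfrac23z_1K,\\
zz_3&\equiv3z_1z_2,&Dz_2&\equiv\tfrac13z_1z_2-12z_1K/z .
\end{aligned}
\end{equation}
The first line follows from \eqref{eq:z1}--\eqref{eq:z3}, and the formula for $DK$ is (H3). Put $\Lambda\phi=D_0\phi-\frac23(z\phi)_q$. Differentiating \eqref{eq:z1} shows that $\Lambda z_p$ and $\Lambda z_y$ have weight at most two. By \eqref{eq:z4}, so does $\Lambda(Kz)$. Thus $D_0K\equiv\frac23(zK)_q$, which gives $K_q$. Finally, insert \eqref{eq:z3} and $Dz_2\equiv2z_1z_2-\frac13zz_3-2z_{pq}$ into $\Lambda z_p$. Its part of weight three is $\frac1{72}z(3z_1z_2-zz_3)$, which gives the last line.

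\begin{lemma}\label{lem:model}
Suppose that in an integral domain the relations \eqref{eq:model} are equalities and $[\partial_q,[\partial_q,D]]=-z_2\partial_q$. Then $z_2=K=0$.
\end{lemma}

\emph{Proof.} The elements $C_1=Kz^{-4}$ and $C_2=z_2z^{-3}$ are annihilated by $\partial_q$, so $\partial_q^2DC_i=0$. We have $DC_1=\frac23z_1C_1$ and $DC_2=z_1(\frac43C_2-12C_1)$. If $z_3\ne0$, this gives $C_1=C_2=0$, which is absurd. So $z_3=0$, and then $z_2=0$. The formulas for $Dz_2$ and $Dz_1$ give $K=0$.\hfill$\blacksquare$

\begin{lemma}\label{lem:curve}
The function $z_1$ is algebraic over $L(z)$.
\end{lemma}

\emph{Proof.} Suppose not. Then $z\notin L$. In the graded ring of the weight filtration, the minimal prime ideals are stable under derivations. By Lemma~\ref{lem:model}, the classes of $z_2$ and $K$ are nilpotent. So $z_2$ and $K$ are integral over $L[z^{\pm1},z_1]$, and their Puiseux expansions at $z_1=\infty$ have degree less than two.

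Suppose two conjugate expansions of $(z_2,K)$ differ by $(c_1,c_2)z_1^e+\cdots$. In this proof, a prime denotes $\partial_z$. The second line of \eqref{eq:model} gives $zc_2'=4c_2$ and $zc_2'=(e+2)c_2$, so $c_2=0$. The third gives $zc_1'=3c_1$ and $zc_1'=(e-1)c_1$, so $c_1=0$. Hence the expansion is unique, and
\[
z_2=\alpha_1z_1+\alpha_0,\qquad z_p=\tfrac13z_1^2+\beta_1z_1+\beta_0
\]
with coefficients algebraic over $L(z)$. We compare powers of $z_1$ in
\begin{align}
&D_0z_2+2z_{pq}-2z_1z_2-\tfrac23zz_3\in Lz_1+Lz_2,\tag{I}\\
&\partial_q^2z_p=\partial_pz_2,\tag{II}
\end{align}
where (I) is the second $q$-derivative of \eqref{eq:z1}.

The terms $z_1^2$ in (I) and $z_1^3$ in (II) give $\beta_1'=\alpha_1/6$ and $\beta_1''=-\alpha_1'/3$. So $\alpha_1\in L$. By \eqref{eq:z3} and \eqref{eq:z4}, the coefficient of $z_1$ in $z_y$ has second derivative $2A\alpha_1/(3w)$. The term $z_1^3$ in $\partial_q^2z_y=\partial_yz_2$ shows that this vanishes. So $\alpha_1=0$ and $\beta_1\in L$.

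The terms $z_1$ in (I) and $z_1^2$ in (II) give $\beta_0''=\alpha_0'/3$ and $\beta_0''=-\alpha_0'/3$. So $\alpha_0,\beta_0'\in L$. The remaining terms of (II) show that $\beta_0'$ and $\frac23\alpha_0+\beta_{1q}$ are affine in $q$. Thus $z_2=\alpha_0$ has a primitive in $L$. It differs from $z_1$ by a function of $(x,y,p)$, so $z_1\in L$, a contradiction.\hfill$\blacksquare$

Let $\cK$ be the field generated over $\Bbbk(q)$ by $z$ and its derivatives. By Lemma~\ref{lem:curve} and \eqref{eq:z1}, it is a finite extension of $\Bbbk(q,z)$. If $z\in L$, it is the function field of a curve over $\Bbbk$. If $z\notin L$, it defines a curve over $L$.

\begin{lemma}\label{lem:local}
Consider a place of this curve at which $q$ is finite. If $z$ is finite there, so is $z_1$. If $z$ has a pole of order $M$, then $z\notin L$, and the pole order $l$ of $z_1$ is less than $M$. If moreover $l>0$, then
\begin{equation}\label{eq:pole}
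D_0z_1\sim\tfrac{2l}{3M}z_1^2,\qquad K=v_2z/A+o(z_1^2).
\end{equation}
\end{lemma}

\emph{Proof.} Let $t$ be a local parameter. Define the order of a derivation $\delta$ as the pole order of $\delta t/t$, or zero if there is no pole. The bracket of derivations of positive orders $i,j$ has order $i+j$ if $i\ne j$, and smaller order if $i=j$.

Suppose $\partial_q$ has order $i>0$, as is always the case if $z\in L$. The derivations $X,\partial_p,\partial_y$ commute with it, so they have order at most $i$. Then \eqref{eq:z1} excludes a pole of $z$. Assume that $z_1$ has a pole, so that $z=z_0+ct^j+\cdots$ with $0<j<i$. If $z_0\ne0$, the term $z^2z_2$ in \eqref{eq:z4} has a higher pole than all others. If $z_0=0$, then $D_0$ has order $i-j$ by \eqref{eq:z1}, and $[\partial_q,D_0]=\partial_p+F_{0q}\partial_q$ has order $2i-j>i$. Both are impossible.

Now let $\partial_q$ have order zero. Only a pole of $z$ with $0<l\le M$ needs attention. By \eqref{eq:z1}, $D_0$ has order $l$. So $\partial_p$ and $X$ have order at most $l$, and $\partial_y=[\partial_p,X]$ has order less than $2l$. With \eqref{eq:z1} and \eqref{eq:z4}, this gives \eqref{eq:pole}.

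If $l=M$, then \eqref{eq:z2} and \eqref{eq:z3} give $zz_2\sim\frac49z_1^2$ and $z_p\sim\frac23zz_2$. So $\partial_p$ has order $M$ and $z_{pq}\sim z_1z_p/z$. Differentiating the second relation now gives $zz_3=o(z^2)$, whereas the first gives $zz_3\sim-\frac19z_1z_2$. This is a contradiction.\hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{lem:types}}
The \emph{frozen equations} are (H1)--(H3) for $w=Aq$ and $v=v_2q^2$, with $x,y$ treated as constants in the coefficients. We show that they have a solution $f(p)q^2$, where $\sigma=0$ is allowed.

If $z\in L$, expand it at $q=\infty$. By \eqref{eq:z1} its degree is at most two, and the coefficient of $q^2$ in $F$ is the required $f$.

Let $z\notin L$. Extend to $\cK$ the monomial valuation with $\deg q=1$ and $\deg z=2$. Its residue field $E$ is the function field of a curve over $\Bbbk$. In characteristic zero, a bound on the degree of a derivation carries over to finite extensions. Suppose $\deg z_1=1+\epsilon$ with $\epsilon>0$. Then $\partial_q$ and $D$ have degrees $\epsilon-1$ and $\epsilon+1$, so $\deg z_2\le2\epsilon$ and $\deg K\le2+2\epsilon$. If $q,z,z_1,z_2,K$ are counted with degrees $1,2,1,0,2$, no term omitted in \eqref{eq:model} has a larger degree than those displayed. Hence, for $\epsilon>0$, Lemma~\ref{lem:model} applies to the leading forms. It gives $\partial_qz_1=0$, while $\partial_qz\ne0$ and $Dz_1\ne0$. These are two independent derivations on a field of transcendence degree one over $\Bbbk(q)$, which is impossible.

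So $\deg z_1\le1$, and $\partial_q,\partial_p,X,\partial_y$ have degrees at most $-1,0,1,1$. Their leading parts act on $E(q)$, where $F$ solves the frozen equations. The proof of Lemma~\ref{lem:local} applies to $E(q)$. At each pole of $z/q^2$ it shows that $\theta=q\partial_q$ satisfies $\theta(z/q^2)\sim-2z/q^2$. So the one-form on the curve which is dual to $\theta$ has a positive rational residue there. By the residue theorem, there is another place with a nonzero residue which is not a positive rational number. At that place $z/q^2$ is finite, and
\[
\theta t=\lambda_0t+O(t^2),\qquad\lambda_0\notin\mathbb{Q}_{>0}.
\]
We have $[\theta,\partial_p]=0$, and $[\theta,\delta]=-\delta$ for $\delta=X/q$ and $\delta=\partial_y/q$. Comparing lowest terms gives $\partial_pt=O(t)$, $\partial_p\lambda_0=0$ and $\delta t=O(t^2)$. Therefore, in the expansion
\begin{equation}\label{eq:limit}
F=fq^2+ct^jq^2+\cdots,\qquad c\ne0,\quad j>0,
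\end{equation}
the first term solves the frozen equations.

It remains to solve them. Write $f=3m_p/(2m)$. Then $K=-m_{pp}q^2/(4m)$, and (H3) becomes $m_{ppp}=0$. Equation (H1) gives $\sigma=cq^2/m^2$. Straightening out the roots of $m$, we may take $m=1$ or $m=p$. For $m=1$, (H2) reads $A_{ppp}=0$. For $m=p$, the solutions of $y'''=fq^2$ are the M\"obius functions, and (H2) gives $A\in\Span{p^{-3/2},p^{-1},p^{-1/2}}$. Together with $v_2=A_p+fA+c/m^2$, this is (a) or (b).

Interchanging $x$ and $y$ replaces $A$ by $p^2A$, which defines the behavior of $A$ at $p=\infty$. With this convention, the singular directions of $A$ are exactly the roots of $m$. So $A$ determines $m$ up to a factor.\hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{lem:index}}
Here $m=1$ and $f=0$. Let $\pi=A/A_p$. Linearize the frozen equations (H3), (H2), (H1) in a direction $\phi$ with $q\phi_q=e\phi$ and $X\phi=\phi_y=0$. This gives
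\begin{equation}\label{eq:lin}
\begin{gathered}
(e-3)\phi_{pp}=0,\qquad3\phi_p+\pi\phi_{pp}=0,\\
\bigl((\nu-1)(6-e)-3\bigr)\phi=3\pi\phi_p .
\end{gathered}
\end{equation}
As $\nu$ is an integer, $\phi\ne0$ requires $e$ to be a rational number with $e\ge3$.

If $z\notin L$, the second term of \eqref{eq:limit} solves \eqref{eq:lin} with $e=2+j\lambda_0$, which is impossible. So $z\in L$. If two expansions at $q=\infty$ of solutions $F$ were different, the leading term of their difference would solve \eqref{eq:lin} with $e<2$. Hence $F$ is unique and rational in $q$. It has no finite poles by Lemma~\ref{lem:local}, so it is affine in $q$. The coefficient of $q^2$ in $\sigma$ is $(\nu-1)A_p$, and the new index is $2-\nu$.

The coefficients of $q^1$ and $q^0$ in $F$ satisfy, in turn, \eqref{eq:lin} for $e=1$ and $e=0$ with known inhomogeneous terms. These are triangular linear equations for $\phi_{pp},\phi_p,\phi$, so they determine the candidate for $F$ without integration.\hfill$\blacksquare$

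\subsection*{Proof of Lemma \ref{lem:b}}
We need the following fact, in which $v$ is arbitrary.

\begin{lemma}\label{lem:proj}
Let $w=Aq+B$ with $A$ as in (a) or (b), and let $F$ define an H-switch. Then one function of $x$ is a projective parameter on all solutions of $y'''=F$. In case (b), the same holds for a function of $y$.
\end{lemma}

\emph{Proof.} Take all lines of the ruling, over a small ball in $\Sigma/D$. They form a $\mathbb{P}^1$-bundle, to which $\Sigma$ extends holomorphically with an Engel distribution. The fibers complete the solutions of $y'''=F$. Their projective coordinates are the projective parameters.

By analytic continuation, $w$ is a M\"obius function of $q$ in every Engel chart. Its pole is a meromorphic Legendrian line field. The points of indeterminacy have codimension two, so a generic fiber misses them. Since $w$ is finite, the line field is not tangent to this fiber. So the fiber is covered by charts with $w=Aq+B$ and $A$ holomorphic, related by point transformations.

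The frozen equation (H2) is a set of algebraic conditions on $m\in\mathbb{P}^2$. Its solvability is an analytic condition, so it persists, and the solution is unique wherever $A$ does not vanish identically in $p$. Thus $m$ extends meromorphically, and holomorphically near a generic fiber. Since $A$ is singular at the roots of $m$, a hypersurface $m(p)=0$ in a chart would lie in the set where $A$ vanishes identically in $p$. All coefficients of $m$ would vanish on it, which is excluded. So the roots of $m$ are nowhere tangent to the fiber.

In case (b), the squared difference of the two roots is a section of $(T\otimes N^{-1})^2$, where $T$ and $N$ are the tangent and normal bundles of the solution curve in the $(x,y)$-charts. Both have degree two, because Jacobi fields are quadratic polynomials. So the roots stay distinct along the fiber.

In either case, each root defines a regular foliation of codimension one which is transverse to the compact fibers. Its leaves identify nearby fibers biholomorphically. This proves the lemma.\hfill$\blacksquare$

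In case (b), we can therefore reparameterize $x$ and $y$ so that all solutions are M\"obius functions, that is, $F=3q^2/(2p)$. Then $\sigma$ is quadratic in $q$ with leading coefficient $\sigma_2=\frac12(\lambda-\mu)p^{-2}$. So the switch interchanges $\lambda$ and $\mu$.

By the chain rule for the Schwarzian derivative, any other solution is $F+\phi$ with $\phi=\alpha(x)p+\beta(y)p^3$. The coefficient of $q$ in (H1) gives $(A\phi/p)_p=2\sigma_2\phi/p$. If $b=0$ and $a\ne0$, the half-integer powers of $p$ show that $\alpha=\beta=0$.\hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{lem:heat}}
If $z$ is affine in $q$, the new system is terminal. Assume that it is not. By Lemma~\ref{lem:proj}, we take $x$ as projective parameter. The Jacobi fields are then $\sigma$ times the quadratic polynomials in $x$. In this proof, a prime denotes $D$, or the bracket with $D$.

\emph{Step 1: identities.} The linearized operator is $(D-\frac13F_q)^3$, so
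\begin{equation}\label{eq:P0}
F_p=DF_q-\tfrac13F_q^2 .
\end{equation}
Put $V=\sigma\partial_q$, $n=\sigma_q$ and $k=\frac13\sigma F_{qq}$. The vector field $V$ projects to the Jacobi field $\tilde x\mapsto\frac12\sigma(\tilde x)(\tilde x-x)^2$, so $V'''=0$. We compute $V'=-\sigma\partial_p-\frac23\sigma F_q\partial_q$ and
\begin{equation}\label{eq:VV}
[V,V']=nV'-(n'+k)V .
\end{equation}
Three differentiations give $k'=0$ and $n'''=0$. By (H2), $\omega=w/\sigma$ satisfies $\omega'''=0$. Hence $A=V\omega+n\omega$ is a quartic polynomial in $x$ along every solution.

\emph{Step 2: $z\in L$.} Suppose $z\notin L$. Since $A_p=v_2=0$, the function $F_0$ is affine in $q$, and the term $z$ is absent from the brackets in \eqref{eq:z2} and \eqref{eq:z3}. At a pole of $z_1$, \eqref{eq:P0} gives $z_p=\frac12z_1^2-\frac16zz_2+O(z_1)$. With \eqref{eq:z3} and \eqref{eq:pole} we get $zz_2\sim2z_1^2$, and \eqref{eq:z2} gives $D_0z_1\sim\frac{11}6z_1^2$. This contradicts \eqref{eq:pole}. So $z_1$ has no poles and lies in $L$. Then (I) gives $zz_3\in L$, so $z_3=0$ and $z\in L$ after all.

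By Lemma~\ref{lem:local}, $z_1$ has no pole at finite $q$. It depends on $q$, so some branch of $z$ at infinity has degree $e>1$. Here $f=0$, so $e<2$. Equation \eqref{eq:z1} gives $z_p\sim2zz_1/(3q)$. Inserting this in $k'=0$ gives $e(e-1)(2e-3)=0$. With $\tau=q^{1/2}$, every such branch therefore has
\[
F\sim c\tau^3,\qquad c\ne0,\qquad c_p=0,\qquad z_p\sim c^2\tau^2 .
\]

\emph{Step 3: $A_y\ne0$.} Put $g=Vk-nk=\frac13\sigma^2F_{qqq}$ and $C=Vg-2ng=\frac13\sigma^3F_{qqqq}$. Then $g'''=0$ and $C^{(5)}=0$. The Jacobi identity for $V,V',V''$ gives $Vn'-V'n=g-kn$, and we have $Vn=-3Ak$. Applying \eqref{eq:VV} to $k$, $n$ and $g$ yields
\begin{align}
Vg'&=2ng'+\tfrac12C'-kg,\notag\\
C&=6Ag'-3A'g-9Ak^2,\notag\\
V'C-\tfrac12VC'&=3n'C-\tfrac32nC'+2kC+3g^2.\label{eq:C}
\end{align}
On our branch,
\begin{align*}
n&\sim-\tfrac32Ac\tau,&k&\sim-\tfrac14Ac^2\tau^2,\\
g&\sim-\tfrac18A^2c^3\tau^3,&C&\sim-\tfrac3{16}A^3c^4\tau^4 .
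\end{align*}
Suppose $A=A(x)$. The first two identities give, in turn,
\[
g'\sim\frac{A^2c^4\tau^4}{16},\quad C'\sim\frac{3A^3c^5\tau^5}{16},\quad g''\sim\frac{A^2c^5\tau^5}{32}.
\]
All derivatives of $C$ are $O(\tau^5)$. Moreover $n'=O(\tau^2)$ and $n''=O(\tau^4)$, and $V,V',V''$ raise degrees in $\tau$ by at most four. In the fourth derivative of \eqref{eq:C}, every term is thus $O(\tau^9)$, except for $18g''^2$, which has degree ten. So $A_y\ne0$, and we take $y=A$ as a coordinate.

\emph{Step 4: the leading coefficient.} The solution through a given point is now the quartic
\[
Y(\zeta)=y+p\zeta+\tfrac12q\zeta^2+\tfrac16F\zeta^3+\tfrac1{24}F'\zeta^4,
\]
where $\zeta$ is the increment of $x$. The Jacobi fields $Y_y,Y_p,Y_q$ have the common factor
\begin{equation}\label{eq:factor}
2Y_q/\zeta^2=1+g_1\zeta+g_2\zeta^2=(1-t\zeta)(1-t_*\zeta),
\end{equation}
with $g_1=\frac13F_q$ and $g_2=\frac1{12}(F')_q$. Divisibility means
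\begin{align*}
F_p&=6(g_2-g_1^2),&(F')_p&=-24g_1g_2,\\
F_y&=6g_1(g_1^2-2g_2),&(F')_y&=24g_2(g_1^2-g_2).
\end{align*}
Write $F'=c_4\tau^4+o(\tau^4)$. Then $F_p/\tau^2\to c_4-\frac32c^2$, and
\begin{equation}\label{eq:cy}
c_y=\tfrac34c^3-cc_4,\qquad c_{4y}=c_4(c^2-\tfrac23c_4).
\end{equation}
The function $S=\sigma+yF$ is affine in $q$, and (H1) reads $S'=g_1\sigma+pF+yF'$. Its terms $\tau^4$, and the terms $\tau^3$ of its $p$-derivative, give
\[
S_{pq}=y(c_4-\tfrac12c^2)=y(c^2-\tfrac73c_4)+1 .
\]
With $\Gamma=yc^2$, this is $yc_4=\frac3{20}(3\Gamma+2)$. Equations \eqref{eq:cy} become
\[
y\Gamma_y=\tfrac15\Gamma(3\Gamma+2),\qquad(3\Gamma+2)(\Gamma+8)=0 .
\]
Hence, on every branch of degree $3/2$,
\begin{equation}\label{eq:lead}
yc^2=-\tfrac23,\qquad c_4=0,\qquad S_{pq}=\tfrac13 .
\end{equation}

\emph{Step 5: the solutions are the cubics with a double root.} In \eqref{eq:factor} take $t\sim-\frac12c\tau$, and put $x_1=x+1/t$ and $Y_1=Y(1/t)$. By \eqref{eq:lead}, $Y_1=o(1)$. All Jacobi fields vanish at $x_1$, so $\dd Y_1=Y_\zeta(1/t)\,\dd x_1$. Since $\partial_xx_1\sim1$ and $\partial_qx_1=O(\tau^{-3})$, we get $\partial_qY_1=O(\tau^{-3}Y_1)$. No nonzero Puiseux series of negative degree satisfies this. So $Y_1=Y_\zeta(1/t)=0$, and for some function $\rho$,
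\begin{gather*}
Y=(1-t\zeta)^2\bigl(y+(p+2yt)\zeta+\rho\zeta^2\bigr),\\
q=2\rho-4pt-6yt^2,\qquad F'=24\rho t^2,\\
F=6pt^2+12yt^3-12\rho t .
\end{gather*}
Along a solution, $\sigma$ is a multiple of \eqref{eq:factor}. So $\sigma t^2+\sigma't+\frac12\sigma''=0$. Inserting $\sigma=S-yF$ and $F''=0$ turns this into a polynomial equation in $t$ and $\rho$ over $\Bbbk$. For the weights $1,2$, its leading part is $\frac43t\rho(\rho-15yt^2)$.

A branch with $\rho\sim15yt^2$ would have degree $3/2$ and $c_4\ne0$, contrary to \eqref{eq:lead}. So the equation, which is quadratic in $\rho$, is reducible. Thus $\rho$ is a rational function of $t$, it is $O(t)$ at infinity, and it has at most one finite pole, which is simple. Along this curve,
\[
t_*=2\,\frac{2\rho+t\,\dd\rho/\dd t}{\dd q/\dd t}.
\]
This is finite wherever $q=\infty$. It is finite elsewhere because $F_q=-3(t+t_*)$ has no poles there. So the second root $x+1/t_*$ is annihilated by $\partial_q$ and by $D$, and is constant. Move it to infinity by a M\"obius transformation of $x$, and repeat the above in the new coordinates. Now $t_*=0$, so $\rho t^2$ does not depend on $t$. As $\rho$ has no double pole, $\rho=0$.

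It follows that $F$ is an affine function of $q$ plus $c\,(q-2p^2/3y)^{3/2}$. In particular, the new system is not quadratic.

\emph{Step 6: the function $w$.} The Jacobi fields are the cubics vanishing at $x_1$, and $yq-\frac23p^2$ is one of them. So is $W=B+\frac23p^2$, and hence
\[
t^3W+t^2W'+\tfrac12tW''+\tfrac16W'''=0 .
\]
The coefficients of $t^6,t^5,t^4,t^3$ give $W_{ppp}=0$, $W_{pp}=0$, $W_{py}=0$ and $W=pW_p+yW_y$. Therefore
\begin{equation}\label{eq:w}
w=yq-\tfrac23p^2+\alpha(x)p+\beta(x)y .
\end{equation}

\emph{Step 7: there is no further switch.} Let $F^*$ define an H-switch of the new system. By Lemma~\ref{lem:proj}, it has a projective parameter $\vartheta(x)$. Pass to the coordinates $(\vartheta,y\vartheta'^2)$. Step 1 did not use the form of $v$, so the solutions are quartics $Y$, and the Jacobi fields have a common quadratic factor. By \eqref{eq:w}, $w-yq$ is a polynomial in $y,p$ with coefficients depending on $\vartheta$. These coefficients are rational by Cramer's rule, since $w$ is a polynomial along every solution.

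Suppose that a root $\vartheta_1$ of the common factor, of multiplicity $j$, varies with the solution. As in Step 5, the $j$-jet of $Y$ at $\vartheta_1$ is that of a fixed function $y_1$. The value $Y^{(j+1)}(\vartheta_1)$ is not a function of $\vartheta_1$, since two independent Jacobi fields cannot vanish there to order $j+2$. But $w$ is a Jacobi field, so at $\vartheta_1$
\[
0=D^{j-1}w=y_1Y^{(j+1)}+\text{a function of }\vartheta_1 .
\]
Thus $y_1=0$, and $\vartheta_1$ is a root of $Y$ of multiplicity $j+1$.

If exactly one root of the factor is fixed, move it to infinity; the leading coefficient of $Y$ is then constant. We obtain the following list, where $F^*/\tau^3\to c^*$ and $F^*_p/\tau^2\to f^*$ on a suitable branch. The numbers $yc^{*2}$ and $yf^*$ are the same in the original coordinates.
\begin{center}
\begin{tabular}{l|c|c}
solutions&$yc^{*2}$&$yf^*$\\\hline
an affine space of quartics&$0$&$0$\\
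squares of quadratics&$0$&$3/2$\\
quartics with a triple root&$-4/3$&$3/2$\\
double root, fixed $Y''''\ne0$&$0$&$0$\\
cubics with a double root&$-2/3$&$1$
\end{tabular}
\end{center}
In the fourth row we use the branch $t\to0$.

For the new system, $F_0$ is replaced by $F-z$, so $\sigma^*=y(F-z-F^*)$. The terms $\tau^4$ of (H1) give
\[
yf^*=\tfrac53+y(2cc^*-c^{*2})
\]
on every common branch of $F$ and $F^*$. Only the last row, with $c^*=c$, satisfies this.

If $F$ and $F^*$ had different finite branch points in $q$, some common branch would have $c^*=-c$. So the branch loci agree. They consist of the cubes of affine functions, whence $\vartheta'^{-2/3}\Span{1,\vartheta}=\Span{1,x}$. This forces $\vartheta$ to be affine. Thus $F^*=F$, which is the reverse switch.\hfill$\blacksquare$

\end{document}
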